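# THE SAMPLE SIZE NEEDED FOR UNIFORMLY EFFICIENT ESTIMATION IN CONTINGENCY TABLES WITH KNOWN MARGINS

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ iid observations are drawn from an unknown table $P$ with known margins, and that $\int h\,dP$ is to be estimated, where $|h|\le1$. We study how far $n$ times the mean squared error must exceed the information bound of Bickel, Ritov and Wellner (1991), in the worst case over $P$ and $h$. Let each variable have $k$ levels, with $k\to\infty$ and $n\ge k$. For two-way tables the excess is of exact order $\min\{1,k^3/n\}$. If $P$ dominates $\alpha\le1/8$ times the product of its margins, the excess vanishes if and only if $n/\min\{k^3,k/\alpha\}\to\infty$, and this remains true for uniform margins. For a fixed number $d\ge3$ of one-way margins, and $n\le e^{k/4}$, the criterion becomes $\sqrt\alpha\log(n/k)\to\infty$. Over unrestricted tables, a fixed scheme of margins needs polynomially many observations if it has at most two maximal members, and exponentially many otherwise. The lower bounds apply to all estimators. The upper bounds are achieved by an unbiased leave-one-out version of the estimator of Deming and Stephan (1940).

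*AMS 2020 subject classifications.* Primary 62H17, 62C20; secondary 62G05, 62D05.

*Key words and phrases.* Marginal distributions, information bound, minimax risk, sum spaces, circuit imbalance.

**1. Introduction.** Suppose that $Z_1,\dots,Z_n$ are iid with distribution $P$ on the cells of a contingency table, and that some margins of $P$ are known. Let $\mathbf H$ be the space of sums of functions of these margins. The information bound for estimating $P(h)=\int h\,dP$ is

$$\sigma^2(P)=\min_{v\in\mathbf H}P\big((h-v)^2\big).\tag{1.1}$$

An oracle who knew the minimizing $v$ would achieve variance $\sigma^2(P)/n$ for every $n$, and no unbiased estimator does better. The purpose of this article is to find how large $n$ must be before an estimator can come close to the oracle, whatever $P$ may be.

Bickel, Ritov and Wellner (1991), hereafter BRW, attained the bound asymptotically for a fixed bivariate law with $P\ge\alpha F\times G$, where $F$ and $G$ are the margins. They applied the adjustment of Deming and Stephan (1940) to a growing table. With $k$ levels per variable their conditions require $n\gg k^2\log n$. They asked whether the lower bound on $P$ could be weakened, and for $d$ variables they proposed conditions requiring $n\gg k^d\log n$. Behind these questions lies a more basic one. Projection on a sum of nonorthogonal subspaces has no closed form. Does that merely complicate the proofs, or does it cost observations?

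We show that it does cost observations, and we determine how many. With one known margin, $n\gg k$ suffices. With two, $n\gg k^3$ is necessary and sufficient, although the table has only $k^2$ cells and there are only $2k-1$ constraints. With three, no polynomial in $k$ suffices. The condition of BRW repairs the second case much more effectively than the third. It reduces the sample size for a fixed small excess to the order of $k/\alpha$ with two margins, but only to $k\exp(\mathrm{const}/\sqrt\alpha)$ with three.

Most earlier work concerns particular estimators. Peng and Schick (2002) gave a least squares alternative to the estimator of BRW. Portier and Segers (2019) treated a growing number of general control variates under a leverage condition. Berrett (2024) obtained efficient estimators from auxiliary samples under smoothness assumptions. The closest finite-sample result for tables is that of Liu, Mehta, Pal and Harchaoui (2024). They bound the mean squared error of iterative proportional fitting up to a remainder of order $n^{-3/2}$, apart from logarithms and factors depending on the table and the number of iterations. They require $n\gtrsim kp_*^{-2}\log n$, where $p_*$ is the smallest marginal probability. Our remainder for two margins is $O(k^3n^{-2})$, with an absolute constant and no condition on $P$.

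Robins and Ritov (1997) emphasized that information bounds need not be attainable uniformly. Mou, Wainwright and Bartlett (2022) gave finite-sample lower bounds of this kind for off-policy estimation, where the nuisance function is a single regression. Our lower bounds make quantitative the principle of Klaassen (1987) that an efficient estimator must implicitly estimate its influence function. We are not aware of earlier results that determine the necessary sample size when the influence function involves a nonorthogonal sum space.

**2. The estimator.** Let $\Omega$ be a finite set, and let $\mathbf H$ be a $K$-dimensional space of functions on $\Omega$ containing the constants. The statistician is told $P(v)$ for every $v\in\mathbf H$. We write $\|\cdot\|_P$ for the $L_2(P)$ norm, $v_P$ for a minimizer in (1.1), $\mathbb P_n$ for the empirical measure and $U$ for the uniform distribution on $\Omega$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

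A *scheme of margins* is a family $\mathcal S$ of subsets of the coordinates of a product set $\Omega$. The corresponding $\mathbf H$ consists of the sums $\sum_{S\in\mathcal S}v_S(z_S)$.

Fix a measure $w$ on $\Omega$ such that

$$w(\Omega)=16K,\qquad \|v\|_\infty^2\le w(v^2)/16\quad\text{for all }v\in\mathbf H.\tag{2.1}$$

Such a measure exists, because by Kiefer and Wolfowitz (1960) some probability measure $\mu$ satisfies $\|v\|_\infty^2\le K\mu(v^2)$ on $\mathbf H$. For a scheme of margins we take $w=16KU$. Indeed, $\sup_v v(z)^2/U(v^2)$ has mean $K$ under $U$, and it is constant in $z$ by symmetry under relabeling of the levels.

Let $\hat v_i$ minimize

$$\sum_{j\ne i}(h-v)^2(Z_j)+w\big((h-v)^2\big)$$

over $v\in\mathbf H$. Our estimator is

$$\hat\theta_n=\frac1n\sum_{i=1}^n\big\{h(Z_i)-\hat v_i(Z_i)+P(\hat v_i)\big\}.\tag{2.2}$$

Without $w$, and without the omission of $Z_i$, this would be the Deming–Stephan estimator. Since (2.2) is linear in $h$, it amounts to a single estimated table. This table has the prescribed margins, although its entries may be negative.

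For any estimator $T$, which may depend on $h$ and on the known values $P(v)$, define the *excess*

$$e_n(T,P)=nE_P\big(T-P(h)\big)^2-\sigma^2(P).$$

For a class $\mathbf P$ of distributions, let

$$R_n(\mathbf P)=\sup_{\|h\|_\infty\le1}\ \inf_T\ \sup_{P\in\mathbf P}e_n(T,P).\tag{2.3}$$

THEOREM 1. *For every $n$, $P$ and $h$, the estimator $\hat\theta_n$ is unbiased, and*

$$e_n(\hat\theta_n,P)\le\inf_{v\in\mathbf H}\Big\{5\|v-v_P\|_P^2+\frac{56K}{n}\|h-v\|_\infty^2\Big\}.\tag{2.4}$$

*For a scheme of margins, if $P\ge\alpha U$ with $\alpha>0$, then also*

$$e_n(\hat\theta_n,P)\le\frac{57K}{\alpha n}\,\sigma^2(P).\tag{2.5}$$

In the next two theorems the known margins are the one-way margins $F_1,\dots,F_d$. Let $\mathbf P_\alpha$ be the class of tables, with arbitrary margins, such that

$$P\ge\alpha\,F_1\times\cdots\times F_d.$$

For $d=2$ this is condition (P3) of BRW, and $\mathbf P_0$ is the class of all tables. Let $\mathbf U_\alpha$ be the subclass with uniform margins. We interpret $1/0$ as $\infty$.

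THEOREM 2. *Consider $k\times m$ tables with $2\le m\le k$ and $C\le k\le n$. Let $0\le\alpha\le1/8$ and $t=k/n$.*

(i) *Over all tables,*

$$c\min\{1,km^2/n\}\le R_n(\mathbf P_0)\le C\min\{1,km^2/n\}.$$

(ii) *We have $c\omega-C/k\le R_n(\mathbf P_\alpha)\le C\omega$, where*

$$\omega=\min\Big\{1,\ tm^2,\ \frac t{\alpha^2},\ \frac t\alpha\log\Big(e+\frac\alpha t\Big)\Big\}.$$

(iii) *If $m=k$, then $c\omega'-C/k\le R_n(\mathbf U_\alpha)\le C\omega'$, where $\omega'=\min\{1,tk^2,t/\alpha\}$.*

In particular, let $m=k\to\infty$, with $n\ge k$ and $\alpha\le1/8$ depending on $k$. Then the excess over either $\mathbf P_\alpha$ or $\mathbf U_\alpha$ tends to zero if and only if

$$n/\min\{k^3,k/\alpha\}\to\infty.$$

THEOREM 3. *Consider tables with $d\ge3$ variables, each having $k$ levels. If $C\le k\le n\le e^{k/4}$ and $0\le\alpha\le1/8$, then*

$$c\Big(\frac kn\Big)^{16\sqrt\alpha}-\frac Ck\ \le\ R_n(\mathbf P_\alpha)\ \le\ Cd\Big(\frac kn\Big)^{\sqrt{\alpha/d}/3}.$$

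Thus, in this range and for fixed $d$, the excess tends to zero as $k\to\infty$ if and only if $\sqrt\alpha\log(n/k)\to\infty$.

Now let $\mathbf H$ be arbitrary, and let $\mathbf P_0$ still denote all distributions on $\Omega$. A *null vector* is a function $\gamma$ with $\sum_z\gamma(z)v(z)=0$ for all $v\in\mathbf H$. A *circuit* is a nonzero null vector with minimal support. Define

$$\kappa=\max_{\text{circuits }\gamma}\ \frac{\sum_z|\gamma(z)|}{\min\{|\gamma(z)|:\gamma(z)\ne0\}},$$

with $\kappa=0$ if there are no circuits. This is a version of the circuit imbalance of linear programming; see Ekbatani, Natura and Végh (2022).

THEOREM 4. (i) *For every $\Omega$ and $\mathbf H$,*

$$R_n(\mathbf P_0)\le\frac{56K\kappa^2}n\ \text{ for all }n,\qquad R_n(\mathbf P_0)\ge\frac{e^{-16}}4\ \text{ for }16\le n\le\frac{\kappa^2}{256}.$$

(ii) *Fix a scheme $\mathcal S$ and give each variable $k\ge4$ levels. If $\mathcal S$ has at most two maximal members, then $\kappa\le K+1$. Otherwise $\kappa\ge\rho^{\lfloor k/4\rfloor}$ for some $\rho>1$ depending only on $\mathcal S$.*

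For example, the margins $(X_1,X_2)$ and $(X_2,X_3)$ can be used with uniform efficiency from polynomially many observations. If $(X_3,X_4)$ is added, exponentially many are required.

*Remarks and further problems.* 1. *The continuous model.* The proof of (2.4) works on any measurable space, provided that $h$ and the members of $\mathbf H$ are bounded and (2.1) holds. In the model of BRW, take nested partitions generating the two sigma fields, with $o(n)$ sets in all, and let $w$ give equal mass to the rectangles. Hold a step function $v$ fixed in (2.4) as $n\to\infty$, and then let it approach the projection of $h$ on the closure of the sum space. By Lemma 1 below, $\hat\theta_n$ is then asymptotically linear for every $P$ and every bounded $h$, and its influence function is the residual of that projection. This convergence is not uniform in $P$.

2. *Unequal marginal probabilities.* The tables used in Theorem 3 have very unequal marginal probabilities. For fixed $\alpha>0$ this is unavoidable, since (2.5) gives $R_n(\mathbf U_\alpha)\le57dk/(\alpha n)$ for every $d$.

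3. *What is not determined.* The constants in our lower bounds are poor. Theorem 2(ii) and (iii) give the exact order only when it exceeds a large multiple of $1/k$. Theorem 3 determines the exponent only up to a factor depending on $d$, and Theorem 4(i) determines the sample size only up to a factor of order $K$. We have not closed these gaps.

**3. Proofs of the upper bounds.** Write $\varepsilon=h-v_P$. For a finite list $S$ of points of $\Omega$, let $M_S$ be $w$ plus the counting measure of $S$. Let $\Gamma_S$ be the reproducing kernel of $\mathbf H$ in $L_2(M_S)$, and put $\Gamma_{ij}=\Gamma_S(Z_i,Z_j)$ when $S$ is the whole sample. Define $\hat v_{ij}$ like $\hat v_i$, but with both $Z_i$ and $Z_j$ omitted, and set

$$a_n=E\|\hat v_1-v_P\|_P^2,\qquad\delta_{ij}=(\hat v_i-\hat v_{ij})(Z_i)\quad(i\ne j).$$

We state five lemmas and then deduce the upper bounds. All lemmas are proved in Section 5.

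*The five lemmas.*

LEMMA 1. *The estimator $\hat\theta_n$ is unbiased, and*

$$e_n(\hat\theta_n,P)=nE\big(\hat\theta_n-P(h)-\mathbb P_n(\varepsilon)\big)^2\le a_n+\frac1nE\sum_{i\ne j}\delta_{ij}^2.$$

LEMMA 2. *For $v\in\mathbf H$, put $D=\|v-v_P\|_P^2$, $A=w((h-v)^2)$ and $B=E\sum_i\Gamma_{ii}(h-v)^2(Z_i)$. Then*

$$na_n\le3nD+2A+8B,\qquad E\sum_{i\ne j}\delta_{ij}^2\le\tfrac43\big(nD+\tfrac12A+4B\big).$$

*Also $\sum_i\Gamma_{ii}\le K$. Under the assumptions of* (2.5), *$E(\Gamma_{ii}\mid Z_i)\le16K/(15\alpha n)$.*

In the next three lemmas $\|h\|_\infty\le1$.

LEMMA 3. *For every $P$, one can choose $v_P$ so that $\|h-v_P\|_\infty\le\kappa$.*

LEMMA 4. *Let $d=2$ and $P\in\mathbf P_\alpha$ with $\alpha>0$. One can choose $v_P$ so that $\|h-v_P\|_\infty\le2+4/\alpha$. Moreover, for each $B>0$ there is a $v\in\mathbf H$ with*

$$\|h-v\|_\infty\le2+2B,\qquad\|v-v_P\|_P^2\le16e^{-\alpha B^2/4}.$$

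LEMMA 5. *Let $d\ge2$ and $P\in\mathbf P_\alpha$ with $\alpha>0$. For each integer $q\ge0$ there is a $v\in\mathbf H$ with*

$$\|h-v\|_\infty\le14^q,\qquad\|v-v_P\|_P\le2e^{-2q\sqrt{\alpha/d}}.$$

PROOF OF THEOREM 1. Lemmas 1 and 2 give

$$e_n(\hat\theta_n,P)\le\frac{13}3D+\frac{8A+40B}{3n}.$$

Since $A\le16K\|h-v\|_\infty^2$ and $B\le K\|h-v\|_\infty^2$, (2.4) follows. For (2.5), take $v=v_P$. Then $D=0$, $A\le16K\sigma^2(P)/\alpha$ and $B\le16K\sigma^2(P)/(15\alpha)$. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 2–4. Lemma 3 and (2.4) give the upper bound in Theorem 4(i).

With two maximal margins, regard the marginal cells as vertices and the cells of the table as edges of a bipartite multigraph. A single margin is covered by adjoining the empty margin. The circuits are the multiples of the alternating sign vectors on cycles, so $\kappa$ is the length of a longest cycle. Hence $\kappa\le K+1$, and $\kappa\le2m$ for a $k\times m$ table.

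In Theorem 2 we have $K\le2k$. The four terms of $\omega$ now follow from (2.4). We use, in turn, $v=0$, Lemma 3, the first part of Lemma 4, and its second part with $B^2=(4/\alpha)\log(e+\alpha/t)$. The last term of $\omega'$ follows from (2.5).

In Theorem 3 we have $K\le dk$. If $\alpha=0$, use $v=0$. Otherwise use Lemma 5 with $q=\lfloor\log(n/k)/11\rfloor$. The right side of (2.4) is then at most $C(k/n)^{4\sqrt{\alpha/d}/11}+56d(k/n)^{1/2}$. □

**4. Limits to efficiency.** We first show that an estimator with small excess must be close to the oracle's estimator. We then construct tables for which the oracle's estimator cannot be recovered from the data.

*Comparison with the oracle.*

LEMMA 6. *Let $\xi$ be uniform on a finite set. For each $\xi$, let $P_\xi$ be a distribution, let $v_\xi\in\mathbf H$, and let $g_\xi$ be orthogonal to $\mathbf H$ in $L_2(P_\xi)$. Suppose that the $P_\xi$ agree on $\mathbf H$, and that*

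$$\|g_\xi\|_\infty\le B,\qquad\|g_\xi\|_{P_\xi}\le S,\qquad\|h-v_\xi-g_\xi\|_{P_\xi}\le\delta.$$

*For $|s|\le1/(2B)$, put*

$$P_{\xi,s}=(1+sg_\xi)P_\xi,\qquad O_\xi=\mathbb P_n(h-v_\xi)+P_\xi(v_\xi).$$

*Suppose that for each such $s$, when the sample is drawn from $P_{\xi,s}$,*

$$E\operatorname{Var}(O_\xi\mid Z_1,\dots,Z_n)\ge V/n^2,\qquad\text{where }V\ge1000B^2.$$

*Then every estimator $T$ satisfies*

$$\sup_{\xi,s}e_n(T,P_{\xi,s})\ge\frac V{4n}-\frac{3000S^2B^2}V-9\delta^2.$$

*Tables with large projections.* Let $d\in\{2,3\}$, with known one-way margins. Write a cell as $(x,y)$, where the row $x$ is the first coordinate. A *seed* is a distribution $P^0$ and a function $h$, with $|h|\le1$, on a product subtable having at most $k/2$ rows and at least two values of $y$. We require that, on this subtable,

$$\|v\|_\infty^2\le\ell\,P^0(v^2)\quad\text{for all }v\in\mathbf H$$

for some finite $\ell$. Write $v_{P^0}=a_0(x)+b_0(y)$ and $\Delta=2+\max b_0-\min b_0$.

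LEMMA 7. *Let $0\le\alpha\le1/8$, and suppose that there is a seed with $P^0\in\mathbf P_{4\alpha}$. If $r$ is an integer with $C\le r\le k/4$ and $18r\ell\le n$, then*

$$R_n(\mathbf P_\alpha)\ge c\,\frac{r\Delta^2}n-C\,\frac{\sigma^2(P^0)}r.$$

LEMMA 8. *In the setting of Theorem 2, let $\lambda\ge1$ and $1\le L\le\min\{m,1/\alpha,(\lambda/\alpha)^{1/2}\}$. There is a seed in $\mathbf P_{4\alpha}$ with $\Delta\ge cL$ and $\ell\le2L^2e^\lambda$. If $\alpha=0$, it has $\sigma^2(P^0)=0$.*

LEMMA 9. *Let $d=3$, let $1\le L\le k/4-1$ be an integer and let $4^{-L}\le\beta\le1/2$. There is a seed in $\mathbf P_\beta$ with*

$$\Delta\ge c\,2^Le^{-5\sqrt\beta L},\qquad\ell\le C\,4^L(1+\sqrt\beta L).$$

Uniform margins need a separate construction.

LEMMA 10. *Let $d=2$, $m=k\ge C$ and $1\le L^2\le\min\{k^2,1/(8\alpha),n/k\}$, with $L>0$. Then $R_n(\mathbf U_\alpha)\ge ckL^2/n-C/k$.*

PROOF OF THE LOWER BOUNDS IN THEOREM 2. Put

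$$\lambda=\tfrac12\log(e^2+\alpha/t),\qquad L^2=\min\{m^2,\alpha^{-2},\lambda/\alpha,1/t\}.$$

Then $L\ge1$ and $tL^2\ge\omega/2$. Also $tL^2e^\lambda\le C$. Indeed, if $\alpha\le t$, then $e^\lambda\le3$. Otherwise $tL^2e^\lambda\le\lambda e^\lambda t/\alpha$, which is bounded for $\alpha/t\ge1$.

Lemma 7 therefore applies to the seed of Lemma 8, with $r=\lfloor ck\rfloor$. Since $\sigma^2(P^0)\le1$, this proves (ii). When $\alpha=0$ the negative term vanishes, which proves (i). Part (iii) is Lemma 10 with the largest admissible $L$. □

PROOF OF THE LOWER BOUND IN THEOREM 3. By holding all but three coordinates fixed, we may take $d=3$. Use Lemma 9 with $\beta=\max\{4\alpha,4^{-L}\}$. Since $\sqrt\beta L\le2\sqrt\alpha L+1/2$, the seed has

$$\Delta^2\ge c\,4^Le^{-20\sqrt\alpha L},\qquad\ell\le\ell_L\equiv C\,4^L(1+\sqrt\alpha L).$$

Take $r=\lfloor ck\rfloor$, with $c$ so small that $18r\ell_1\le k$. Let $L$ be the largest integer with $18r\ell_L\le n$. Then $4^L\le n\le e^{k/4}$, so $L\le k/4-1$. Moreover, $4^L\le Cn/k$, and $r/n\ge1/(144\ell_L)$ because $\ell_{L+1}\le8\ell_L$. Lemma 7 gives

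$$R_n(\mathbf P_\alpha)\ge ce^{-21\sqrt\alpha L}-C/k\ge c(k/n)^{16\sqrt\alpha}-C/k.\qquad\square$$

*General constraints.*

PROOF OF THE LOWER BOUNDS IN THEOREM 4. (i) Choose a circuit $\gamma$ and a cell $z_0$ with $\sum|\gamma|=1$ and $\gamma(z_0)=1/\kappa$. Let $h=\operatorname{sign}\gamma$. Let $P$ be proportional to $|\gamma|$ off $z_0$, with $P(\{z_0\})=0$. No nonzero null vector lives on the support of $P$, so $\sigma^2(P)=0$.

Put $s=4/\sqrt n$ and $Q=P+s\gamma$. Then $Q$ is a distribution that agrees with $P$ on $\mathbf H$, and $Q(h)=P(h)+s$. Its restriction to $\Omega\setminus\{z_0\}$ has a density $f$ with respect to $P$. Since $P(f)\le1$ and $|f-1|\le s$, we have $P(f^2)\le1+s^2$.

Suppose that $e_n(T,P)\le e^{-16}/4$, and let $A=\{|T-P(h)|>s/2\}$. Then $P^n(A)\le e^{-16}/16$. By Cauchy–Schwarz,

$$Q^n(A)\le ns/\kappa+\{(1+s^2)^nP^n(A)\}^{1/2}\le\tfrac12.$$

Hence $e_n(T,Q)\ge ns^2/8-1=1$.

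(ii) We use the following consequence of Theorem 4.3 of Bernstein and O'Neill (2017). If each variable has four levels and $\mathcal S$ has at least three maximal members, then a matrix whose rows form a basis of $\mathbf H$ is not unimodular. That is, its nonzero maximal minors do not all have the same absolute value. By basis exchange, two minors with different absolute values can be found that differ in a single column. Cramer's rule then gives a circuit $\gamma_1$ and cells $z_0,z_1$ with $|\gamma_1(z_1)|=\rho|\gamma_1(z_0)|>0$ and $\rho>1$.

We glue copies of $\gamma_1$ together, as in the 2-sum of matroids. Suppose that a circuit $\gamma_j$ uses at most $4j$ levels of each variable, and that $|\gamma_j(z_j)|=\rho^j|\gamma_j(z_0)|>0$. Relabel the levels of a copy $\gamma'$ of $\gamma_1$ so that $z_0$ goes to $z_j$ and all other levels are new. Scale it so that $\gamma'(z_j)=-\gamma_j(z_j)$. We claim that $\gamma_{j+1}=\gamma_j+\gamma'$ is a circuit.

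A null vector living on the support of $\gamma_{j+1}$ splits as $g+g'$ along the two copies. The margins of $g$ and $g'$ cancel, so each is concentrated at the corresponding projection of $z_j$. Thus $g-(\sum g)1_{\{z_j\}}$ is a null vector, and hence a multiple of $\gamma_j$. The same argument applies to $g'$ and $\gamma'$. The two multiples agree because $\sum g=-\sum g'$, which proves the claim.

Taking $z_{j+1}$ to be the image of $z_1$ continues the induction up to $j=\lfloor k/4\rfloor$. □

**5. Proofs of the lemmas.**

PROOF OF LEMMA 1. The removal of bias by omitting observations goes back to Mickey (1959). Let $W_i=(\hat v_i-v_P)(Z_i)-P(\hat v_i-v_P)$. Then

$$\hat\theta_n-P(h)=\mathbb P_n(\varepsilon)-\frac1n\sum_iW_i,$$

and $W_i$ has mean zero given the observations other than $Z_i$. This proves unbiasedness, and gives $E\,\varepsilon(Z_j)W_i=0$ for $j\ne i$. The same holds for $j=i$ because $\varepsilon\perp\mathbf H$. The asserted equality follows.

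Clearly $EW_i^2\le a_n$. Define $W_i^j$ like $W_i$, with $\hat v_{ij}$ in place of $\hat v_i$. It does not depend on $Z_j$, and it has conditional mean zero in $Z_i$. Therefore, for $i\ne j$,

$$EW_iW_j=E(W_i-W_i^j)(W_j-W_j^i)\le E(W_i-W_i^j)^2\le E\delta_{ij}^2.\qquad\square$$

PROOF OF LEMMA 2. We use exchangeability of leverages, as in Forster and Warmuth (2002) and Mourtada and Rosasco (2022). Since $\Gamma_S(z,z)=\sup_vv(z)^2/M_S(v^2)$, condition (2.1) gives $|\Gamma_S|\le1/16$. The reproducing property gives $\sum_i\Gamma_{ii}\le K$ and $\sum_i\Gamma_{ij}^2\le\Gamma_{jj}$. If $v_S$ is the projection of $h$ in $L_2(M_S)$, the normal equations give

$$v_{S+z}=v_S+(h-v_S)(z)\,\Gamma_{S+z}(\cdot,z),\qquad\Gamma_S(\cdot,z)=\frac{\Gamma_{S+z}(\cdot,z)}{1-\Gamma_{S+z}(z,z)}.\tag{a}$$

Replacing $h$ by $h-v$, we may assume that $v=0$. Put $r_i=(h-\hat v_i)(Z_i)$ and $J=E\sum_i\Gamma_{ii}r_i^2$. Then

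$$J\le2B+\tfrac18\sum_iE\hat v_i^2(Z_i)\le2B+\tfrac14n(a_n+D).\tag{b}$$

By (a), the fit to the whole sample has residuals $(1-\Gamma_{ii})r_i$. Comparing this fit with the zero function yields

$$\sum_i(1-2\Gamma_{ii})r_i^2\le\sum_ih^2(Z_i)+A.$$

Now $Er_i^2=\sigma^2(P)+a_n$ and $P(h^2)=\sigma^2(P)+D$. Thus $na_n\le nD+A+2J$. Together with (b), this gives

$$na_n\le3nD+2A+8B,\qquad J\le nD+\tfrac12A+4B.$$

Next, (a) implies $\delta_{ij}=\Gamma_{ij}(r_j+\delta_{ji})/(1-\Gamma_{ii})$. With $\|\delta\|^2=\sum_{i\ne j}\delta_{ij}^2$, we obtain

$$\|\delta\|\le\tfrac{16}{15}\Big(\sum_j\Gamma_{jj}r_j^2\Big)^{1/2}+\tfrac1{15}\|\delta\|.$$

Hence $E\|\delta\|^2\le(8/7)^2J\le4J/3$.

For the last assertion, write $P$ as a mixture having weight $\alpha$ on $U$. Let $S$ list those observations other than $Z_i$ that come from $U$. Their number $N$ is binomial$(n-1,\alpha)$, and $\Gamma_{ii}\le\Gamma_S(Z_i,Z_i)$. By symmetry, $E\{\Gamma_S(z,z)\mid N\}$ does not depend on $z$, so $z$ may be replaced by one more uniform observation. By (a) and exchangeability, this expectation is at most $16K/\{15(N+1)\}$. Finally, $E(N+1)^{-1}\le1/(\alpha n)$. □

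PROOF OF LEMMA 3. This is a form of the bound of Stewart (1989) and Todd (1990) for weighted projections. Suppose first that $P>0$. Then $z\mapsto P(\{z\})\varepsilon(z)$ is a null vector, and every null vector is a sum of circuits that agree with it in sign [Rockafellar (1969)]. So if $\varepsilon(z)\ne0$, there is a circuit with $\gamma(z)\ne0$ and $\gamma\varepsilon\ge0$ everywhere. It follows that

$$|\gamma(z)\varepsilon(z)|\le\sum\gamma\varepsilon=\sum\gamma h\le\sum|\gamma|.$$

For general $P$, approximate by positive distributions and take a convergent subsequence of the projections. □

PROOF OF LEMMA 4. Let $F$ and $G$ be the margins, and let $\bar h=h-P(h)$, so that $|\bar h|\le2$. Write $v_P=P(h)+a(x)-b(y)$, where $F(a)=G(b)=0$ and both functions vanish at levels of probability zero. As in Section 4 of BRW, the equations $a=E(\bar h+b\mid X)$ and $b=E(a-\bar h\mid Y)$ give

$$\|a\|_\infty\le2+(1-\alpha)\|b\|_\infty,\qquad\|b\|_\infty\le2+(1-\alpha)\|a\|_\infty.$$

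This proves the first assertion.

For nondecreasing $\psi$, put $q=\{\psi(a)-\psi(b)\}/(a-b)\ge0$, with $q=0$ when $a=b$. Since $\varepsilon\perp\psi(a)-\psi(b)$, we have $P(q(a-b)^2)=P(\bar hq(a-b))$. By Cauchy–Schwarz,

$$P\big(q(a-b)^2\big)\le4P(q).\tag{a}$$

We now use Herbst's argument from the theory of concentration. Take $\psi(u)=e^{\lambda u}$ with $\lambda>0$, and let $M(\lambda)=F(e^{\lambda a})+G(e^{\lambda b})$. Then $P(q)\le\lambda M/2$, while the left side of (a) is at least

$$\alpha(F\times G)\big((a-b)(e^{\lambda a}-e^{\lambda b})\big)=\alpha M'(\lambda).$$

Thus $M(\lambda)\le2e^{\lambda^2/\alpha}$. The same argument applies to $-h$, so

$$F(|a|>B)+G(|b|>B)\le4e^{-\alpha B^2/4}.$$

Obtain $v$ by truncating $a$ and $b$ at $\pm B$. Apply (a) with $\psi(u)$ equal to $u$ minus its truncation. Now $q\le1$, and $q=0$ unless $|a|>B$ or $|b|>B$. Therefore

$$\|v-v_P\|_P^2=P\big(q^2(a-b)^2\big)\le4P(q)\le16e^{-\alpha B^2/4}.\qquad\square$$

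PROOF OF LEMMA 5. Let $\Pi_j$ be conditional expectation given the $j$th coordinate, set to zero at levels of probability zero. Put $A=d^{-1}\sum\Pi_j$. This operator is a contraction in the supremum norm, and a self-adjoint contraction in $L_2(P)$. Its range lies in $\mathbf H$, and $A\varepsilon=0$.

If $u=\sum u_j\in\mathbf H$ has centered components, then $\|u\|_P^2\ge\alpha\sum\|u_j\|_P^2$. Hence

$$\|u\|_P^2=\sum\langle u_j,\Pi_ju\rangle\le\alpha^{-1/2}\|u\|_P\{d\langle u,Au\rangle\}^{1/2}.$$

Since $A$ fixes constants, its spectrum on $\mathbf H\subset L_2(P)$ lies in $[\beta,1]$, where $\beta=\alpha/d\le1/2$.

We apply Chebyshev acceleration. With $T_q$ the Chebyshev polynomial, let

$$p(x)=T_q\Big(\frac{1+\beta-2x}{1-\beta}\Big)\Big/T_q\Big(\frac{1+\beta}{1-\beta}\Big).$$

Then $p(0)=1$ and $|p|\le2e^{-2q\sqrt\beta}$ on $[\beta,1]$. The roots of $p$ are positive, so the absolute values of its coefficients sum to $p(-1)\le T_q(7)\le14^q$. Take $v=h-p(A)h$. Then $v\in\mathbf H$ and $v-v_P=-p(A)v_P$, and both bounds follow. □

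PROOF OF LEMMA 6. All the $P_{\xi,s}$ agree on $\mathbf H$, so $T$ is the same function of the sample for all of them. Put $f=h-v_\xi$, $g=g_\xi$ and $D=T-O_\xi$. We have $O_\xi-P_{\xi,s}(h)=(\mathbb P_n-P_{\xi,s})(f)$ and $\sigma^2(P_{\xi,s})\le\operatorname{Var}_{\xi,s}f$. Hence

$$e_n(T,P_{\xi,s})\ge nE_{\xi,s}D^2+2E_{\xi,s}\Big[D\sum_i\{f(Z_i)-P_{\xi,s}(f)\}\Big].\tag{a}$$

The sum in (a) is the score $\sum_i\{g/(1+sg)\}(Z_i)$ plus a centered remainder. Since

$$f-\frac g{1+sg}=f-g+\frac{sg^2}{1+sg},$$

the remainder has standard deviation at most $\sqrt n(\sqrt{3/2}\,\delta+\sqrt2|s|BS)$.

Let $\tau^2=24\pi^2/V$, so that $\tau\le1/(2B)$. Give $s$ the density $\tau^{-1}\cos^2(\pi s/2\tau)$ on $[-\tau,\tau]$, which has Fisher information $\pi^2/\tau^2$. Let $\rho^2$ be the mean of $D^2$ over $\xi$, $s$ and the sample. By hypothesis, $\rho^2\ge V/n^2$.

The expectation of $D$ times the score is $(d/ds)E_{\xi,s}D$. Integration by parts, as in the van Trees inequality [Gill and Levit (1995)], shows that its average is at least $-\rho\pi/\tau$. The average of (a) is therefore at least

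$$n\rho^2-2\rho\Big\{\frac\pi\tau+\sqrt{3n/2}\,\delta+\sqrt{2n}\,\tau BS\Big\}\ge\frac{n\rho^2}2-\frac{6\pi^2}{n\tau^2}-9\delta^2-12\tau^2B^2S^2.$$

Substituting for $\tau$ completes the proof. □

PROOF OF LEMMA 7. Choose distinct $y^+$ and $y^-$ at which $b_0$ is smallest and largest, respectively. Let $G$ be the product of the margins of $P^0$ other than the first, and put

$$\phi=1_{\{y^+\}}-1_{\{y^-\}},\qquad Q_\pm=\tfrac12G+\tfrac38\delta_{y^\pm}+\tfrac18\delta_{y^\mp},$$

where $\delta_y$ is the point mass at $y$.

Adjoin rows $(j,+)$ and $(j,-)$ for $j=1,\dots,r$, and set $h=\phi(y)$ on them. Let $\eta=2r/n$, so that $\eta\le1/(9\ell)\le1/9$. For $\xi\in\{\pm1\}^r$, let $P_\xi$ equal $(1-\eta)P^0$ on the seed. Give row $(j,\pm)$ mass $1/n$ and conditional distribution $Q_{\pm\xi_j}$. Unused levels get no mass and will be ignored. The margins do not depend on $\xi$.

Minimize first over the effects of the new rows. We see that the restriction $v_1=a_1+b_1$ of $v_{P_\xi}$ to the seed minimizes

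$$(1-\eta)P^0\big((h-a-b)^2\big)+\frac\eta2\sum_\pm\operatorname{Var}_{Q_\pm}(\phi-b).\tag{a}$$

It does not depend on $\xi$. The new row effects are $u_\pm=Q_\pm(\phi-b_1)$.

Put $f=v_1-v_{P^0}$. Under $Q_\pm$, the standard deviations of $\phi-b_0$ and $b_1-b_0$ are at most $\Delta/2$ and $\|f\|_\infty$, respectively. Comparing (a) at $v_1$ and at $v_{P^0}$ thus gives $(1-\eta)P^0(f^2)\le\eta\Delta\|f\|_\infty$. Hence $\|f\|_\infty\le\Delta/8$, and

$$u_+-u_-\ge\tfrac14(\Delta-2\|f\|_\infty)\ge3\Delta/16.\tag{b}$$

We apply Lemma 6 with $v_\xi=v_{P_\xi}$, $g_\xi=h-v_\xi$ and $\delta=0$. In each row $g_\xi$ has mean zero and oscillation at most $5\Delta/4$, so we may take $B=2\Delta$. By (a), we may take $S^2=\sigma^2(P^0)+r\Delta^2/(2n)$.

Every marginal probability of the seed is at least $1/\ell\ge9\eta$. So the product of the new margins, other than the first, is at most $(10/9)^2G\le2G$. Also $P_\xi\ge4\alpha\tilde F\times G$, where $\tilde F$ is the new first margin. Since $P_{\xi,s}\ge P_\xi/2$, all the $P_{\xi,s}$ belong to $\mathbf P_\alpha$.

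Let $N_{j\pm}$ be the counts in the new rows. Apart from terms free of $\xi$,

$$O_\xi=-\frac{u_+-u_-}{2n}\sum_j\xi_j(N_{j+}-N_{j-}).$$

Each cell probability of $P_{\xi,s}$ depends on at most one sign. The signs are therefore independent given the sample. The event $N_{j+}+N_{j-}=1$ has probability $2(1-2/n)^{n-1}\ge2/9$. On this event the posterior odds for $\xi_j$ lie between $1/9$ and $9$, because the ratio $Q_+/Q_-$ and the tilt each contribute a factor of at most 3. The posterior variance of $\xi_j$ is then at least $0.36$.

By (b), we may take $V=cr\Delta^2$. For $r\ge C$, Lemma 6 applies, and the contribution of the second term of $S^2$ is absorbed into $V/(4n)$. □

PROOF OF LEMMA 8. Let $p$ be the largest even integer not exceeding $L/200$. If $p=0$, use the uniform $1\times2$ table with $h=0$. It has $\Delta=\ell=2$.

Otherwise put $\beta=4\alpha$ and $\lambda'=\min\{\lambda,p\}$. The hypotheses give $\beta p^2\le\lambda'/48$. Take a path with vertices $0,\dots,p$, whose even vertices are columns and whose odd vertices are rows. Its $i$th edge is the cell joining $i-1$ and $i$. Let $\mu$ be the distribution on the edges with $\mu_i\propto e^{-\lambda'i/p}$, and let $F$ and $G$ be its margins. Put

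$$P^0=(1-\beta)\mu+\beta F\times G.$$

Let $h=(-1)^i$ on edge $i$, and $h=0$ elsewhere.

Every $v\in\mathbf H$ has the form $\phi(y)-\phi(x)$ for a function $\phi$ on the vertices. Its value on edge $i$ is $(-1)^iD_i$, where $D_i=\phi(i)-\phi(i-1)$. Since $\mu_i\ge e^{-\lambda}/p$,

$$\|v\|_\infty^2\le\Big(\sum|D_i|\Big)^2\le p^2e^\lambda\mu(v^2)\le2p^2e^\lambda P^0(v^2).$$

Now take $v=v_{P^0}$ and let $\eta=\max|1-D_i|$. Then $\|\varepsilon\|_\infty\le2p(1+\eta)$. Test the normal equations against the element of $\mathbf H$ given by $\phi=1_{\{i,\dots,p\}}$. It vanishes on all edges except the $i$th, so

$$(1-\beta)\mu_i|1-D_i|\le2\beta\|\varepsilon\|_\infty\sum_{j\ge i}\mu_j\le4\beta\|\varepsilon\|_\infty\,\mu_i\,p/\lambda'.$$

It follows that $\eta\le16\beta p^2(1+\eta)/\lambda'\le(1+\eta)/3$. Thus $\eta\le1/2$ and $\Delta\ge\sum D_i\ge p/2$. If $\alpha=0$, then $\eta=0$ and $\sigma^2(P^0)=0$. □

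PROOF OF LEMMA 9. Give each variable the levels $(i,\tau)$, where $0\le i\le L$ and $\tau=\pm1$. Put

$$q_i=\min\{2^i,\beta^{-1/2}\},\qquad\mu_i=4^{-i}q_i,\qquad\mu_{L+1}=0.$$

Define a measure $\mu$ as follows. For each $\tau$, put mass $\mu_0=1$ on the cell whose three coordinates equal $(0,\tau)$; call it the cell of depth 0. For $1\le i\le L$, put mass $\mu_i$ on each of the three cells with one coordinate $(i,\tau)$ and two coordinates $(i-1,\tau)$; these have depth $i$.

The total mass $M$ is at most 8. All three margins of $\mu/M$ equal $F$, where $F(i,\tau)=F_i=(\mu_i+2\mu_{i+1})/M$. Let

$$P^0=(1-\beta)\mu/M+\beta F^3.$$

Let $h=\tau$ on the two cells of depth 0, and $h=0$ elsewhere. Note that

$$F_i\le2\mu_i/M,\qquad F_0\ge1/8,\qquad\sum_{i=0}^Lq_i^{-1}\le2+\sqrt\beta L.\tag{a}$$

The projection of $h$ is unique. It is therefore symmetric in the coordinates and odd under reversal of all signs. So it equals $u(x_1)+u(x_2)+u(x_3)$, with $u(i,\tau)=\tau(-2)^iy_i$. Expanding $P^0((h-v)^2)$, we see that the $y_i$ minimize

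$$\tfrac13(1-3y_0)^2+\sum_{i=1}^Lq_i(y_i-y_{i-1})^2+\sum_{i=0}^Lg_iy_i^2-2by_0,$$

where $b=\beta MF_0^3/(1-\beta)>0$ and $0<g_i=\beta MF_i4^i/(1-\beta)\le4\sqrt\beta$.

Put $J_i=\sum_{j\ge i}g_jy_j$. Differentiating along a common shift of $y_i,\dots,y_L$ gives

$$y_{i-1}=y_i+J_i/q_i\quad(i\ge1),\qquad3y_0+J_0=1+b.$$

The first relation shows that all the $y_i$ have the sign of $y_L$. The second shows that this sign is positive. Consequently

$$y_{i-1}+J_{i-1}\le(1+g_{i-1})(1+q_i^{-1})(y_i+J_i).$$

By (a), $1/3\le y_0+J_0\le Ce^{5\sqrt\beta L}y_L$. Since $\Delta\ge2^Ly_L$, the first assertion follows.

For the second, let $v=v_1+v_2+v_3\in\mathbf H$ satisfy $P^0(v^2)\le1$. Choose the components to have equal means. Then $\sum F(v_j^2)\le F^3(v^2)\le1/\beta$, so

$$|v_j(0,\tau)|\le(8/\beta)^{1/2}\le3\cdot2^L.\tag{b}$$

Fix $\tau$, and let $\rho_i$ be the maximum of $|v|$ on the cells of depth $i$. We have $\sum\mu_i\rho_i^2\le16$. By (a) and Cauchy–Schwarz,

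$$\sum2^{-i}\rho_i\le Q\equiv4(2+\sqrt\beta L)^{1/2}.$$

Let $s_i=\sum_jv_j(i,\tau)$, so that $|s_0|=\rho_0$. Adding the three values of $v$ at depth $i$ gives $|s_i+2s_{i-1}|\le3\rho_i$. Hence $|s_i|\le3\cdot2^LQ$. Subtracting two of these values shows that each difference $v_j-v_{j'}$ changes by at most $2\rho_i$ from level $i-1$ to level $i$. By (b), these differences are at most $C2^LQ$ in absolute value. Thus $\|v\|_\infty\le C2^LQ$. □

PROOF OF LEMMA 10. Put

$$\beta=\frac1{2L^2},\qquad\nu=\frac{\beta n}k\ge\frac12,\qquad p=\max\{2,\lfloor L/4\rfloor\},\qquad b=\frac L{64}.$$

Then $L/8\le p\le\min\{2L,k/4\}$. Let $\eta=c_1\nu^{-1/2}\le1/2$ and $r=\lfloor c_2k\rfloor\le k/8$. The small absolute constants $c_1$ and $c_2$ are chosen below.

Let $x\mapsto x'$ be a permutation of the $k$ levels with $\lfloor k/(2p)\rfloor$ cycles of length $p$, fixing all other levels. Let $\phi=\cos(2\pi i/p)$ at the $i$th point of each cycle, and $\phi=0$ at the fixed points. Then $\phi$ sums to zero on each cycle, and $\Phi=k^{-1}\sum\phi^2$ lies in $[1/8,1/2]$.

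Choose $r$ disjoint pairs of fixed points. Let $\chi_j$ take the values $1$ and $-1$ on the $j$th pair and vanish elsewhere. For $\xi\in\{\pm1\}^r$, write $\xi(x)=\sum_j\xi_j\chi_j(x)$, and define

$$P_\xi(x,y)=\frac{1-\beta}{2k}\big(1_{[y=x]}+1_{[y=x']}\big)+\frac\beta{k^2}\{1+\eta\xi(x)\phi(y)\},$$

$$v_\xi(x,y)=b\{\phi(y)-\phi(x)\}+a\{\xi(x)-(1-\beta)\xi(y)\},\qquad a=-\frac{\eta b\Phi}{2-\beta}.$$

The margins of $P_\xi$ are uniform, and $\eta b/16\le|a|\le\eta b/3$.

We first find one $h$ whose projection under $P_\xi$ is $v_\xi$ for every $\xi$. By the choice of $a$, the row and column sums of $P_\xi v_\xi$ vanish at the fixed points. Call $(x,x)$ and $(x,x')$ *cycle cells* when $x\ne x'$. On them neither $P_\xi$ nor $v_\xi$ depends on $\xi$. Let $h=0$ off the cycle cells, and define it on them by

$$kP_\xi h=\tfrac12(1-\beta)v_\xi+f.$$

Direct summation shows that $h-v_\xi\perp\mathbf H$, provided that $f$ has row sums $-\beta b\phi(x)$ and column sums $\beta(b+2\eta ar/k)\phi(y)$.

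Both prescribed sums total zero on each cycle. We can therefore set $f=0$ on one cell of each cycle and solve along the remaining path. This gives $|f|\le3p\beta b\le3b/L$. On cycle cells $|v_\xi|\le2\pi b/p\le16\pi b/L$. Thus $|h|\le|v_\xi|+4|f|\le1$.

Next we modify the residual so that tilting keeps the signs independent given the sample. Let $\zeta=1$ on the $2r$ paired points, $\zeta=-1$ on $2r$ other fixed points, and $\zeta=0$ elsewhere. Put

$$g_\xi=h-v_\xi+\frac{\beta a}{k^2P_\xi(x,y)}\{\xi(x)\zeta(y)-(1-\beta)\zeta(x)\xi(y)\}.$$

Since $\xi$ and $\zeta$ sum to zero, $g_\xi\perp\mathbf H$. In Lemma 6 we may take

$$B=2L,\qquad S=2,\qquad\delta^2=64\beta a^2r^2/k^2.\tag{a}$$

Also $P_{\xi,s}\ge\beta U/4\ge\alpha U$, so $P_{\xi,s}\in\mathbf U_\alpha$. If $x$ and $y$ are distinct paired points, then $g_\xi(x,y)=0$. Hence every cell probability of $P_{\xi,s}$ depends on at most one sign, as required.

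Apart from terms free of $\xi$,

$$O_\xi=-\frac an\sum_j\xi_jW_j,\qquad W_j=\sum_i\{\chi_j(X_i)-(1-\beta)\chi_j(Y_i)\}.$$

Under $P_{\xi,s}$, the summands of $W_j$ are centered, are bounded by 2, and have variance at least $\beta/(4k)$. Thus $EW_j^2\ge\nu/4\ge1/8$, and

$$EW_j^4\le3(EW_j^2)^2+4EW_j^2\le35(EW_j^2)^2.$$

By the Paley–Zygmund inequality,

$$\Pr(W_j^2\ge\nu/8)\ge1/140.\tag{b}$$

Reversing $\xi_j$ affects only two rows and two columns. There it changes at most $4k$ off-diagonal probabilities by at most $C\eta\beta/k^2$ each, and these probabilities are at least $\beta/(4k^2)$. It changes two diagonal probabilities, each at least $1/(4k)$, by at most $C\eta\beta/k$. The chi-square distance between the two tables is therefore at most $C\eta^2\beta/k=Cc_1^2/n$. Choose $c_1$ so that the two laws $p_+$ and $p_-$ of the sample are within $1/280$ in total variation.

Given the other signs, (b) now yields

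$$E\{W_j^2\operatorname{Var}(\xi_j\mid\text{sample})\}=\sum W_j^2\,\frac{2p_+p_-}{p_++p_-}\ge\sum W_j^2\min(p_+,p_-)\ge\frac\nu{2240},$$

where the sums run over all samples. So we may take $V=ra^2\nu/2240\ge crL^2$. By (a), we can choose $c_2$ so that $9\delta^2\le V/(8n)$. For $k\ge C$ we have $V\ge1000B^2$, and Lemma 6 gives $R_n(\mathbf U_\alpha)\ge ckL^2/n-C/k$. □
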